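\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}

\begin{document}

\title{Lifted $\ell_q$-optimization thresholds, one equation at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\textbf{Abstract}}\vspace*{0.1in}

This paper concerns the recovery of sparse solutions of under-determined Gaussian linear systems by $\ell_q$-minimization, $0\le q\le 1$. In 2013 Stojnic derived ``lifted'' lower bounds on the recovery thresholds from Gordon's min-max comparison theorem. We give a short proof of these bounds that uses no comparison theorem. It rests on one observation: each random equation removes at least one chi-square degree of freedom from the set of bad directions, whether or not that set is convex. The observation is proved by applying the fundamental theorem of calculus along a random line. For the sectional and strong thresholds the argument needs no nets, no concentration of measure and no limit in the dimension, and Stojnic's expression gives an explicit exponential bound on the failure probability for every system size. The weak threshold follows from the same inequality and a union bound over scales.

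\vspace*{0.2in}\noindent\textbf{Index Terms: sparse recovery; $\ell_q$-minimization; random subspaces.}

\section{Introduction}

We consider a system of linear equations
\begin{equation}
A\x=A\xt,\label{eq:system}
\end{equation}
where $A$ is an $m\times n$ matrix with i.i.d.\ standard normal entries, $1\le m<n$, and $\xt$ is $k$-sparse, meaning that at most $k$ of its entries are nonzero, $1\le k<n$. The task is to find $\xt$ from $A$ and $A\xt$. We write $\alpha=m/n$ and $\beta=k/n$. In the \emph{linear regime} these ratios stay fixed as $n$ grows, and an event has \emph{overwhelming probability} if the probability of its complement decays exponentially in $n$.

The best understood method selects the solution of (\ref{eq:system}) with the least $\ell_1$ norm. Its modern analysis began with \cite{CRT,Don06}, and Donoho \cite{DonPol} studied the linear regime through random projections of the cross-polytope. Rudelson and Vershynin \cite{RV} introduced Gordon's escape through a mesh theorem \cite{Gor88} into the subject, and Stojnic \cite{St09} showed that this approach reaches the exact weak threshold. Since Gordon's theorem does not require convexity, the approach extends to the problem we describe next.

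\section{$\ell_q$-minimization}

Fix $q\in[0,1]$ and put $N(\x)=\sum_i|x_i|^q$, with $|0|^0=0$. The problem is
\begin{equation}
\min\ N(\x)\quad\text{subject to}\quad A\x=A\xt.\label{eq:lq}
\end{equation}
We say that $\xt$ is \emph{recovered} if it is the unique minimizer. For a given $\alpha$, a threshold is the supremum of those $\beta$ for which recovery has overwhelming probability. The \emph{strong} threshold requires simultaneous recovery of all $k$-sparse vectors, the \emph{sectional} threshold that of all vectors supported in a given set of size $k$, and the \emph{weak} threshold that of one given vector.

Bounds for $q<1$ were obtained in \cite{WXT,StLq}. Those of \cite{StLq} were improved in \cite{St13} by the exponential-moment (``lifting'') method, which had been applied to $q=1$ in \cite{StL1}. The central result of \cite{St13} is its sectional bound, Theorem 2. Its Theorems 4 and 6 are the adaptations to the strong and weak thresholds.

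The derivation in \cite{St13} has four ingredients: Gordon's min-max comparison theorem \cite{Gor85}, a saddle point evaluation of a Gaussian integral as $n\to\infty$, a Lagrangian bound, and concentration of measure. The last can be traded for Markov's inequality, so the real difficulty lies in the first. The comparison theorem is proved for finite doubly indexed Gaussian arrays, by interpolating between two covariances and controlling the signs of mixed second derivatives, and is then transferred to infinite index sets by approximation. Recent accounts of the escape theorem and of lifting, such as \cite{BSS,St26}, still go through it.

We keep Stojnic's exponential moment and his Lagrangian bound. The other ingredients are replaced by a one-variable identity (Lemma~\ref{lem:line}), an induction over the rows of $A$ (Lemma~\ref{lem:rows}), and a shift of the chi density.

The closest precedent for the two lemmas is in conic integral geometry. For a \emph{convex} cone, the squared length of the projection of a Gaussian vector is a mixture of chi-square variables \cite{MT}, and the kinematic formula shows that a random hyperplane lowers the degrees of freedom by one \cite{ALMT}. That theory does not apply directly to our nonconvex sets, and we do not use it. The computation in Lemma~\ref{lem:line} follows the idea of Rice's formula \cite{Rice}, which is to find the mean variation of a process from the joint law of its value and slope at one time. A different, multiparameter Rice argument gives other bounds for $q=1$ in \cite{ADM}. We are not aware of an earlier statement of the two lemmas for arbitrary symmetric sets.

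Section~\ref{sec:sec} contains the complete proof of the sectional bound. Sections~\ref{sec:str} and~\ref{sec:weak} treat the strong and weak thresholds, and Section~\ref{sec:conc} has some closing comments.

\section{The lifted sectional threshold}\label{sec:sec}

We first reduce recovery to the statement that $\ker A$ misses a subset of the unit sphere $S^{n-1}$, and then estimate the probability of a hit. Throughout, $\h,\va\in\R^n$ and $g,g_1,g_2,\dots\in\R$ are standard normal and independent of each other and of $A$. We write $\chi_d$ for the length of a standard normal vector in $\R^d$.

\subsection{Sectional threshold preliminaries}

Let $K=\{n-k+1,\dots,n\}$ and
\[
S_{sec}=\Big\{\w\in S^{n-1}:\ \sum_{i\in K}|w_i|^q\ge\sum_{i\notin K}|w_i|^q\Big\}.
\]
If some $\xt$ supported in $K$ is not recovered, then $\ker A$ meets $S_{sec}$. This is the usual null-space criterion (see, e.g., \cite{GN}). Indeed, some nonzero $\w\in\ker A$ has $N(\xt+\w)\le N(\xt)$, and the subadditivity of $|\cdot|^q$ gives
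\begin{equation}
0\ \ge\ N(\xt+\w)-N(\xt)\ \ge\ \sum_{i\notin K}|w_i|^q-\sum_{i\in K}|w_i|^q.\label{eq:nsp}
\end{equation}

The set $S_{sec}$ is symmetric, that is, $S_{sec}=-S_{sec}$. For any nonempty symmetric $S\subseteq S^{n-1}$ define the seminorm
\[
\sigma_S(\x)=\sup_{\w\in S}\x^T\w .
\]
It is positive outside the proper subspace $S^\perp$. Being convex, it is differentiable almost everywhere. At a point $\x$ of differentiability its gradient is the maximizing $\w$ in the closure of $S$, so
\begin{equation}
\|\nabla\sigma_S(\x)\|_2=1,\qquad \x^T\nabla\sigma_S(\x)=\sigma_S(\x).\label{eq:grad}
\end{equation}

\subsection{Bounding the probability that $\ker A$ meets $S_{sec}$}

\begin{lemma}[One equation]\label{lem:line}
For every nonempty symmetric $S\subseteq S^{n-1}$, the random variables
\[
\min_{t\in\R}\sigma_S(\h+t\va)^2+g^2\qquad\text{and}\qquad\sigma_S(\h)^2
\]
have the same distribution.
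\end{lemma}

\begin{proof}
Write $\sigma=\sigma_S$ and $\phi(t)=\sigma(\h+t\va)^2$, and fix $\lambda>0$. Almost surely $\sigma(\va)>0$, so the convex function $\phi$ tends to infinity in both directions. Hence $e^{-\lambda\phi}$ rises from $0$ to its maximum and falls back to $0$, which gives
\begin{equation}
e^{-\lambda\min\phi}=\frac\lambda2\int_\R|\phi'(t)|\,e^{-\lambda\phi(t)}\,dt.\label{eq:ftc}
\end{equation}
For fixed $t$, the vectors $X=(\h+t\va)/\sqrt{1+t^2}$ and $Y=(\va-t\h)/\sqrt{1+t^2}$ are independent and standard normal, and $\sqrt{1+t^2}\,\va=tX+Y$. By (\ref{eq:grad}), almost surely
\[
\phi(t)=(1+t^2)\sigma(X)^2,\qquad
\phi'(t)=2\sigma(X)\big(t\sigma(X)+Y^T\nabla\sigma(X)\big).
\]
The gradient is a unit vector, so $Y^T\nabla\sigma(X)$ is standard normal and independent of $X$. Take expectations in (\ref{eq:ftc}), use Tonelli's theorem, and substitute $s=t\sigma(\h)$:
\[
Ee^{-\lambda\min\phi}
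=\lambda E\int_\R\sigma(\h)\,|t\sigma(\h)+g|\,e^{-\lambda(1+t^2)\sigma(\h)^2}dt
=Ee^{-\lambda\sigma(\h)^2}\cdot\lambda\int_\R E|s+g|\,e^{-\lambda s^2}ds.
\]
The last factor equals $\sqrt{\pi\lambda}\,E|g_1/\sqrt{2\lambda}+g|=\sqrt{1+2\lambda}=1/Ee^{-\lambda g^2}$. The two random variables therefore have the same Laplace transform.
\end{proof}

\begin{lemma}[$m$ equations]\label{lem:rows}
For every nonempty symmetric $S\subseteq S^{n-1}$ and every nondecreasing $f:[0,\infty)\to[0,\infty)$,
\begin{equation}
P(S\cap\ker A\ne\emptyset)\;Ef(\chi_{m+1}^2)\ \le\ Ef(\sigma_S(\h)^2).\label{eq:rows}
\end{equation}
\end{lemma}

\begin{proof}
Taking the closure does not change $\sigma_S$, so assume that $S$ is compact. Let $\va_1,\dots,\va_m$ be the rows of $A$, and let $S_j$ be the symmetric set of points of $S$ orthogonal to $\va_1,\dots,\va_j$. Put
\[
M_j=E\big[f\big(\sigma_{S_j}(\h)^2+g_1^2+\dots+g_j^2\big);\ S_j\ne\emptyset\big].
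\]
Every $\w\in S_{j+1}$ satisfies $\h^T\w=(\h+t\va_{j+1})^T\w$ for all $t$. So if $S_{j+1}\neq\emptyset$, then $S_j\ne\emptyset$ and
\[
0\le\sigma_{S_{j+1}}(\h)\le\min_t\sigma_{S_j}(\h+t\va_{j+1}).
\]
Lemma~\ref{lem:line}, applied to $S_j$ conditionally on $\va_1,\dots,\va_j,g_1,\dots,g_j$, now gives
\[
M_{j+1}\le E\Big[f\Big(\min_t\sigma_{S_j}(\h+t\va_{j+1})^2+g_{j+1}^2+g_1^2+\dots+g_j^2\Big);\ S_j\ne\emptyset\Big]=M_j.
\]
The right side of (\ref{eq:rows}) is $M_0$. The left side is at most $M_m$, because given $A$ and any $\w\in S_m$ we have $\sigma_{S_m}(\h)^2\ge(\h^T\w)^2$, which is one more squared standard normal.
\end{proof}

We apply this with $f(s)=e^{c\sqrt{ns}}$, where $c>0$ is the parameter called $c_3^{(s)}$ in \cite{St13}. It remains to estimate the two expectations in (\ref{eq:rows}).

\medskip\noindent\emph{The left side.}
Let $r=(c+\sqrt{c^2+4\alpha})/2$, so that $r^2=cr+\alpha$, and set
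\begin{equation}
\Lambda(c)=\frac{cr}2+\frac\alpha2\log\frac{r^2}\alpha.\label{eq:Lambda}
\end{equation}
The density of $\chi_{m+1}/\sqrt n$ on $(0,\infty)$ is proportional to $e^{np(s)}$, where $p(s)=\alpha\log s-s^2/2$. With $d=r-\sqrt\alpha>0$, the function $s\mapsto c(s+d)+p(s+d)-p(s)$ is convex. At $s=\sqrt\alpha$ its derivative is $c+\alpha/r-r=0$ and its value is $\Lambda(c)$, so it is at least $\Lambda(c)$ everywhere. Therefore
\[
\int_0^\infty e^{n(cs+p(s))}ds\ \ge\ \int_0^\infty e^{n(c(s+d)+p(s+d))}ds\ \ge\ e^{n\Lambda(c)}\int_0^\infty e^{np(s)}ds.
\]
This says that $Ee^{c\sqrt n\chi_{m+1}}\ge e^{n\Lambda(c)}$, and (\ref{eq:rows}) yields
\begin{equation}
P(S\cap\ker A\ne\emptyset)\ \le\ e^{-n\Lambda(c)}\,Ee^{c\sqrt n\,\sigma_S(\h)}.\label{eq:master}
\end{equation}

\medskip\noindent\emph{The right side.}
Here we follow \cite{StLq,St13}. For $\gamma,\nu\ge0$ let
\begin{equation}
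\psi_\pm(s)=\sup_{u\in\R}\big(|s||u|\pm\nu|u|^q-\gamma u^2\big)\in[0,\infty].\label{eq:psi}
\end{equation}
For $\vu\in\sqrt n\,S_{sec}$, the quantity $\gamma(n-\|\vu\|_2^2)+\nu(\sum_{i\in K}|u_i|^q-\sum_{i\notin K}|u_i|^q)$ is nonnegative. Adding it to $\h^T\vu$ and maximizing each coordinate separately gives
\[
\sqrt n\,\sigma_{S_{sec}}(\h)\le n\gamma+\sum_{i\in K}\psi_+(h_i)+\sum_{i\notin K}\psi_-(h_i).
\]
The $h_i$ are independent, so
\begin{equation}
Ee^{c\sqrt n\,\sigma_{S_{sec}}(\h)}\le e^{nc\gamma}\big(Ee^{c\psi_+(g)}\big)^k\big(Ee^{c\psi_-(g)}\big)^{n-k}.\label{eq:product}
\end{equation}

Together these estimates give Theorem 2 of \cite{St13}, with an explicit probability bound.

\begin{theorem}[Lifted sectional bound]\label{thm:sec}
Let $A$ be an $m\times n$ matrix with i.i.d.\ standard normal entries, and let $q\in[0,1]$, $\alpha=m/n$ and $\beta=k/n$. For $c>0$ and $\psi_\pm$ as in (\ref{eq:psi}), define
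\[
\widehat\gamma=\frac{2c-\sqrt{4c^2+16\alpha}}8,\qquad
I_{sph}(c,\alpha)=\widehat\gamma-\frac\alpha{2c}\log\Big(1-\frac c{2\widehat\gamma}\Big),
\]
\[
I_{sec}(c,\beta)=\inf_{\gamma,\nu\ge0}\Big(\gamma+\frac\beta c\log Ee^{c\psi_+(g)}+\frac{1-\beta}c\log Ee^{c\psi_-(g)}\Big).
\]
For every $c>0$, the probability that (\ref{eq:lq}) fails to recover some vector supported in $K$ is at most
\[
\exp\Big(nc\Big(-\frac c2+I_{sec}(c,\beta)+I_{sph}(c,\alpha)\Big)\Big).
\]
In particular, all these vectors are simultaneously recovered with overwhelming probability whenever
\begin{equation}
\inf_{c>0}\Big(-\frac c2+I_{sec}(c,\beta)+I_{sph}(c,\alpha)\Big)<0.\label{eq:cond}
\end{equation}
\end{theorem}

\begin{proof}
We have $2\widehat\gamma=c-r=-\alpha/r$, and hence $1-c/(2\widehat\gamma)=r^2/\alpha$. Comparing with (\ref{eq:Lambda}),
\begin{equation}
\Lambda(c)=c\Big(\frac c2-I_{sph}(c,\alpha)\Big).\label{eq:ident}
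\end{equation}
By (\ref{eq:nsp}), failure implies that $\ker A$ meets $S_{sec}$. Insert (\ref{eq:product}) and (\ref{eq:ident}) into (\ref{eq:master}) and take the infimum over $\gamma$ and $\nu$.
\end{proof}

As observed in \cite{St13}, the earlier bound of \cite{StLq} is a limiting case.

\begin{corollary}[Unlifted sectional bound]
The same recovery conclusion holds if, for some $\gamma>0$ and $\nu\ge0$,
\[
\gamma+\beta E\psi_+(g)+(1-\beta)E\psi_-(g)<\sqrt\alpha.
\]
\end{corollary}

\begin{proof}
The functions $\psi_\pm$ are nonnegative and grow at most quadratically. So as $c\to0$ we have $c^{-1}\log Ee^{c\psi_\pm(g)}\to E\psi_\pm(g)$, while $I_{sph}(c,\alpha)\to-\sqrt\alpha$. Thus (\ref{eq:cond}) holds.
\end{proof}

\subsection{Special cases}

The lemmas can be checked by hand in two cases. If $S$ is the unit sphere of a $d$-dimensional subspace, Lemma~\ref{lem:line} says that $\chi_{d-1}^2+g^2$ has the law of $\chi_d^2$. For $d=m+1$ this sphere always meets $\ker A$, and (\ref{eq:rows}) is an equality for every $f$.

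If $S=\{\pm\mathbf e_1,\pm\mathbf e_2\}\subset\R^2$, then $\sigma_S$ is the maximum norm and
\[
\min_t\sigma_S(\h+t\va)=\frac{|h_1a_2-h_2a_1|}{|a_1|+|a_2|}.
\]
The second moment of this ratio is $2/\pi$, in agreement with $E\max(h_1^2,h_2^2)=1+2/\pi$.

\section{The lifted strong threshold}\label{sec:str}

Inequality (\ref{eq:master}) holds for every symmetric set, so only the set and the Lagrangian bound need to change.

\subsection{Strong threshold preliminaries}

Encode a support of size $k$ by signs $b_i$, equal to $-1$ on the support and $1$ elsewhere. By (\ref{eq:nsp}), if some $k$-sparse vector is not recovered, then $\ker A$ meets the symmetric set
\[
S_{str}=\Big\{\w\in S^{n-1}:\ \sum_ib_i|w_i|^q\le0\ \text{ for some }\mathbf b\in\{\pm1\}^n\text{ with }\sum_ib_i=n-2k\Big\}.
\]

\subsection{Bounding the probability that $\ker A$ meets $S_{str}$}

For $\gamma,\nu_1,\nu_2\ge0$ let
\[
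\psi_{str}(s)=\sup_{u\in\R,\ b=\pm1}\big(|s||u|-\nu_1b|u|^q-\gamma u^2+\nu_2b\big).
\]
Take $\vu\in\sqrt n\,S_{str}$ with its signs $\mathbf b$, and add to $\h^T\vu$ the nonnegative quantity
\[
\gamma(n-\|\vu\|_2^2)-\nu_1\sum_ib_i|u_i|^q+\nu_2\Big(\sum_ib_i-n+2k\Big).
\]
Maximizing each coordinate separately gives
\begin{equation}
\sqrt n\,\sigma_{S_{str}}(\h)\le n\gamma+n\nu_2(2\beta-1)+\sum_i\psi_{str}(h_i).\label{eq:strlag}
\end{equation}

\begin{theorem}[Lifted strong bound]\label{thm:str}
In the setting of Theorem~\ref{thm:sec}, let
\[
I_{str}(c,\beta)=\inf_{\gamma,\nu_1,\nu_2\ge0}\Big(\gamma+\nu_2(2\beta-1)+\frac1c\log Ee^{c\psi_{str}(g)}\Big).
\]
For every $c>0$, the probability that (\ref{eq:lq}) fails to recover some $k$-sparse vector is at most
\[
\exp\Big(nc\Big(-\frac c2+I_{str}(c,\beta)+I_{sph}(c,\alpha)\Big)\Big).
\]
If the exponent is negative for some $c$, all $k$-sparse vectors are simultaneously recovered with overwhelming probability.
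\end{theorem}

\begin{proof}
Insert (\ref{eq:strlag}) and (\ref{eq:ident}) into (\ref{eq:master}) and use the independence of the $h_i$.
\end{proof}

\noindent\textbf{Remark:} This is Theorem 4 of \cite{St13} with two misprints corrected. The sign constraint is printed there as $\sum_ib_i=2n-k$, although the Lagrangian uses $n-2k$. Also, the one-coordinate expectation is printed with $\sum_ib_i$ in place of a single sign.

\section{The weak threshold}\label{sec:weak}

For a single $\xt$, the vectors $\w$ with $N(\xt+\w)\le N(\xt)$ need not form a cone, so their lengths matter. The argument in \cite{St13} treats one length at a time. To cover all lengths simultaneously, we show that only $O(n^2)$ thin shells are relevant and apply (\ref{eq:master}) to each.

To make the estimate uniform over the shells we use one standard fact, which is needed in this section only. If $F:\R^n\to\R$ is $L$-Lipschitz, then \cite[Theorem 5.5]{BLM}
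\begin{equation}
\log Ee^{cF(\h)}\le cEF(\h)+c^2L^2/2.\label{eq:conc}
\end{equation}

\subsection{Weak threshold preliminaries}

\begin{lemma}[Few scales]\label{lem:scales}
Fix $\xt$. Outside an event of probability at most $\sqrt n(2/e)^n$, the following holds. If $\xt$ is not recovered, then there are $\w\in\ker A$ and an index $i$ such that
\[
N(\xt+\w)\le N(\xt)\qquad\text{and}\qquad0<|\tilde x_i|\le\|\w\|_2\le e^{2n}|\tilde x_i|.
\]
\end{lemma}

\begin{proof}
Among the minimizers of (\ref{eq:lq}) other than $\xt$, choose $\x$ with the smallest support. We claim that this support has at most $m$ elements. Otherwise it carries a nonzero $\vv\in\ker A$. Consider the largest open interval around $0$ on which $\x+s\vv$ has the same support as $\x$. On it $s\mapsto N(\x+s\vv)$ is concave with an interior minimum, hence constant. For $q=0$, a finite endpoint of the interval contradicts the minimality of $N(\x)$. For $q>0$, the interval is bounded, both endpoints give minimizers with smaller support, and one of them differs from $\xt$. This proves the claim.

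So $\x$ is supported in a set $J$ of size $m$. Put $\w=\x-\xt$, and let $\xt_{J^c}$ be $\xt$ with its entries in $J$ set to zero. Almost surely any $m$ columns of $A$ are linearly independent, so $\xt_{J^c}\ne0$. The vector $\w$ lies in the $(m+1)$-dimensional space $V_J=\R^J\oplus\R\,\xt_{J^c}$, and $\|\xt_{J^c}\|_2/\|\w\|_2$ is the absolute cosine of its angle with $\xt_{J^c}$.

For each fixed $J$ with $\xt_{J^c}\neq0$, the intersection $V_J\cap\ker A$ is a uniformly distributed line in $V_J$. Its absolute cosine with $\xt_{J^c}$ has the law of $|g|/\sqrt{g^2+\chi_m^2}$, with $g$ and $\chi_m$ independent. This is below $e^{-n}$ with probability at most
\[
\sqrt{2/\pi}\;e^{-n}(1-e^{-2n})^{-1/2}\,E\chi_m\le\sqrt n\,e^{-n}.
\]
After a union bound over at most $2^n$ sets $J$, we may assume that $\|\xt_{J^c}\|_2\le\|\w\|_2\le e^n\|\xt_{J^c}\|_2$. Take $i$ to index an entry of $\xt_{J^c}$ of largest magnitude.
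\end{proof}

\subsection{Bounding the probability that $\ker A$ meets a shell}

For $z\in\R$, $\z\in\R^n$ and $\gamma,\nu\ge0$, let
\begin{align}
\psi_z(s)&=\sup_{u\in\R}\big(su-\nu|z+u|^q+\nu|z|^q-\gamma u^2\big),\nonumber\\
I_{weak}(c,\z)&=\inf_{\gamma,\nu\ge0}\Big(\gamma+\frac1{nc}\sum_{i=1}^n\log Ee^{c\psi_{z_i}(g)}\Big).\label{eq:Iweak}
\end{align}
Assume that for some $\eta>0$
\begin{equation}
\sup_{t>0}\ \inf_{c>0}\Big(-\frac c2+I_{weak}(c,t\xt)+I_{sph}(c,\alpha)\Big)<-\eta.\label{eq:weakcond}
\end{equation}
Fix a length $\tau>0$, put $t=\sqrt n/\tau$, and define
\[
F(\h)=\sup\{\h^T\vu:\ \|\vu\|_2^2\le n,\ N(t\xt+\vu)\le N(t\xt)\}.
\]
This function is nonnegative and $\sqrt n$-Lipschitz. Adding the two constraints with multipliers $\gamma$ and $\nu$ gives $F(\h)\le n\gamma+\sum_i\psi_{t\tilde x_i}(h_i)$. By (\ref{eq:ident}), any $c$ for which the bracket in (\ref{eq:weakcond}) is below $-\eta$ satisfies
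\begin{equation}
\log Ee^{cF(\h)}\le n(\Lambda(c)-c\eta).\label{eq:F1}
\end{equation}

We next bring $c$ into a range that does not depend on $\tau$. Taking $u=0$ shows that $\psi_z\ge0$. Taking $u=s/c$ shows that $c\psi_z(s)\ge(1-\gamma/c)s^2-c\nu|s/c|^q$, so the expectations in (\ref{eq:Iweak}) are infinite when $\gamma<c/2$. Hence $I_{weak}\ge c/2$, and our $c$ has $I_{sph}(c,\alpha)<-\eta$. Since $I_{sph}(c,\alpha)\to0$ as $c\to\infty$, we get $c\le C$ for a constant $C=C(\alpha,\eta)\ge\eta/2$.

To handle small $c$, note that $\Lambda(0)=0$ and $\Lambda'(c)=r\in[\sqrt\alpha,\sqrt\alpha+c]$. If $c<\eta/2$, then (\ref{eq:F1}) and Jensen's inequality give $EF(\h)\le n(\sqrt\alpha-3\eta/4)$. In that case we replace $c$ by $\eta/2$ and apply (\ref{eq:conc}). Either way,
\begin{equation}
\log Ee^{cF(\h)}\le n(\Lambda(c)-c\eta/2)\quad\text{for some }c\in[\eta/2,C].\label{eq:F2}
\end{equation}

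Now put $\epsilon=\eta/(4(1+C))$ and
\[
S_\tau=\big\{\pm\w/\|\w\|_2:\ N(\xt+\w)\le N(\xt),\ e^{-\epsilon}\tau\le\|\w\|_2\le\tau\big\}.
\]
We may assume that $S_\tau$ is nonempty. The choice $\vu=t\w$ shows that $e^{-\epsilon}\sqrt n\,\sigma_{S_\tau}(\h)\le\max(F(\h),F(-\h))$. Also $\Lambda(c)-\Lambda(e^{-\epsilon}c)\le\epsilon c(1+C)=c\eta/4$. Thus (\ref{eq:master}) with parameter $e^{-\epsilon}c$, together with (\ref{eq:F2}), gives
\begin{equation}
P(S_\tau\cap\ker A\ne\emptyset)\le2e^{-nc\eta/4}\le2e^{-n\eta^2/8}.\label{eq:shell}
\end{equation}

\begin{theorem}[Lifted weak bound]\label{thm:weak}
In the setting of Theorem~\ref{thm:sec}, let $\xt$ be a fixed $k$-sparse vector satisfying (\ref{eq:weakcond}). The probability that (\ref{eq:lq}) fails to recover $\xt$ is at most
\[
\sqrt n\,(2/e)^n+2k\lceil2n/\epsilon\rceil\,e^{-n\eta^2/8},
\]
where $\epsilon>0$ depends only on $\alpha$ and $\eta$. For fixed $\alpha$ and $\eta$, recovery has overwhelming probability.
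\end{theorem}

\begin{proof}
The lengths allowed by Lemma~\ref{lem:scales} are covered by at most $k\lceil2n/\epsilon\rceil$ deterministic intervals $[e^{-\epsilon}\tau,\tau]$. Apply (\ref{eq:shell}) to each.
\end{proof}

\noindent\textbf{Remark:} Theorem 6 of \cite{St13} maximizes over the nonzero entries of $\xt$ and writes their contribution as $\beta$ times that of one entry. When these entries have a common magnitude, that expression is exactly (\ref{eq:Iweak}). When they differ, we read it as the sum in (\ref{eq:Iweak}), which is what the Lagrangian in \cite{St13} produces. The maximum over all entries then dominates the supremum over multiples of $\xt$ in (\ref{eq:weakcond}). We do not claim that checking the condition for equal magnitudes alone suffices for all other vectors.

\section{Conclusion}\label{sec:conc}

All three lifted bounds of \cite{St13} follow from inequality (\ref{eq:rows}), which compares a symmetric set with the smallest subspace that $m$ equations cannot avoid. The inequality also explains the form of the bounds. The terms $-c/2$ and $I_{sph}$ have separate origins in the comparison argument, while here they arise together from the moment generating function of $\chi_{m+1}$.

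The argument controls the probability that $\min_{\w\in S}\|A\w\|_2$ vanishes, which is all that the threshold theorems require. Gordon's theorem also controls the size of this minimum, which matters for noisy systems and which we have not addressed. We also leave open how far the lifted bounds are from the true thresholds.

\end{document}
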